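\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Bd}{\mathfrak B}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_t}

\title{Anytime-valid off-policy inference over entire policy classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waudby-Smith, Wu, Ramdas, Karampatziakis and Mineiro constructed confidence sequences for the value of one prespecified policy from adaptively logged contextual bandit data. They left open how to cover a whole family of policies. We solve this problem for classes of finite pseudo-dimension $d$ and independent or smoothly dependent contexts, with no bound on the importance weights. First, their doubly robust betting martingales can be used for all policies at once. It suffices to multiply the threshold $1/\alpha$ by $\sum_{j\le d}\Lambda^j/j!$, where $\Lambda$ is proportional to a budget for the sum of the bets. The case $d=0$ is their theorem. Second, we give a confidence sequence for the time-varying values of all policies whose half-width is at most $(\widehat\sigma_t+o(1))\sqrt{2\log\log t/t}$, where $\widehat\sigma_t^2$ is the empirical variance of the untruncated doubly robust scores. This holds at every policy whose own weights have a $w^2\log w$ moment, however badly the others are explored. Uniformity over the class is then free to first order. Third, no weaker moment condition suffices: under any moment of order $o(w^2\log w)$, there is an iid design on which every simultaneous confidence sequence misses the iterated-logarithm rate.
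\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In a contextual bandit, an agent sees a context $X_t$, draws an action $A_t$ from a logging policy $h_t(\cdot\mid X_t)$, and receives a reward $R_t\in[0,1]$. Off-policy evaluation uses such a log to learn what another policy $\pi$ would have earned. The policy of interest is often found by searching through the same log, while the experiment is still running. An interval for its value must then survive two data-dependent choices: when to stop, and which policy to report.

Waudby-Smith et al.\ \cite{WWRKM} dealt with the first choice. Their paper closes by asking for methods that are also uniform over a family of policies. Jin et al.\ \cite{JRYW} ask, more specifically, whether the bounds of \cite{WWRKM} can themselves be made uniform. We show that they can, and we determine when this has a cost.

\subsection{Policy-uniform confidence sequences}

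Let $\Hc_t$ be the history of the first $t$ rounds. The logging policy $h_t$ is known and may depend on $\Hc_{t-1}$. Policies are densities with respect to a fixed $\sigma$-finite measure $\mathrm da$ on a general action space. Let $\Pi$ be a class of target policies, each absolutely continuous with respect to every $h_t$. Write
\[
w_t(a):=\frac{\pi(a\mid X_t)}{h_t(a\mid X_t)},\quad w_t:=w_t(A_t),\quad
\nu_t(\pi):=\EE[w_tR_t\mid\Hc_{t-1}],\quad \widetilde\nu_t(\pi):=\frac1t\sum_{i=1}^t\nu_i(\pi).
\]
The dependence of the weights on $\pi$ is left implicit. We call $L_t(\pi)$ a \emph{policy-uniform lower $(1-\alpha)$-confidence sequence} (CS) if
\begin{equation}\label{eq:goal}
\PP\big(\forall t\ge1,\ \forall\pi\in\Pi:\ \widetilde\nu_t(\pi)\ge L_t(\pi)\big)\ge1-\alpha .
\end{equation}
Upper sequences $U_t(\pi)$ come from \emph{mirroring} \cite{Thomas,WWRKM}: replace the rewards and their predictors by one minus themselves, and subtract the resulting lower bound from one. A union bound combines the two sides.

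\subsection{Desiderata and assumptions}

We keep the five requirements of \cite{WWRKM}. Bounds should be nonasymptotic, nonparametric, time-uniform, valid under adaptive logging, and free of any bound on the weights. We add a sixth: \emph{the width at $\pi$ should depend on the weights of $\pi$ only}. A learning algorithm gradually abandons poor actions, so a large class will contain badly explored policies. These should not spoil inference for the rest.

We assume the following, for known constants $d$, $K$ and $\kappa\ge1$.
\begin{enumerate}
\item[(A1)] \textbf{Dimension.} The sets $\{(x,a,u):0\le u<\pi(a\mid x)\}$, $\pi\in\Pi$, have VC dimension at most $d$. For measurability, every $\pi\in\Pi$ is the pointwise limit of a sequence from a fixed countable subclass.
\item[(A2)] \textbf{Envelope.} There is a function $\bar\pi$ with $\pi\le\bar\pi$ for all $\pi\in\Pi$ and $\int\bar\pi(a\mid x)\dd a\le K$ for all $x$.
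\item[(A3)] \textbf{Contexts.} There are nonrandom probability measures $P_t$, which need not be known, with $\PP(X_t\in\cdot\mid\Hc_{t-1})\le\kappa P_t$.
\end{enumerate}
The number in (A1) is the pseudo-dimension. For deterministic rules with two actions it is the usual VC dimension. Condition (A2) always holds when there are $K$ actions, and it does not involve the logging policy. Independent contexts satisfy (A3) with $\kappa=1$, however their laws drift. Reward distributions may depend on the past in any way.

\paragraph{Why is there a condition on the contexts?}
Under unrestricted dependence, even on-policy averages fail to converge uniformly over threshold rules \cite{RST,MH}. There are two cases in which (A3) can be dropped. One is a single policy, where Ville's inequality replaces Lemma~\ref{lem:ville} in our proofs. The other is an arbitrary exogenous context process, as in \cite{WWRKM}, if we condition on all the contexts. Then (A3) holds with $P_t=\delta_{X_t}$ and $\kappa=1$, and the target is the average value of $\pi$ on the contexts observed so far.

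\subsection{Outline and contributions}

Section~\ref{sec:betting} extends the betting theorem \cite[Theorem 1]{WWRKM} from one policy to a class by changing only its threshold (Theorem~\ref{thm:betting}). Section~\ref{sec:lil} treats time-varying values, the setting of \cite[Theorem 2]{WWRKM}. Theorem~\ref{thm:lil} gives an explicit policy-uniform boundary, and Corollary~\ref{cor:free} shows that it has the sharp iterated-logarithm constant under a $w^2\log w$ moment. Section~\ref{sec:lower} shows that this condition cannot be weakened, and that our slower rates under weaker moments are optimal (Theorem~\ref{thm:lower}). Proofs are in Appendix~\ref{app}.

\subsection{Related work}

Off-policy CSs begin with \cite{KMR,WWRKM}. Finite classes are handled by union bounds in \cite{Ryu,Molitor}. For infinite classes and adaptive logs, \cite{Bibaut,Zhan} assume a deterministic floor on the logging probabilities, while \cite{JRYW,Girard} do not. We compare with the closest of these results in Section~\ref{sec:lil}.

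PAC-Bayes bounds \cite{Chugg,Sakhi} cover mixtures of policies at finite divergence from a prior. They therefore reach at most countably many individual members of a class. The bands in \cite{MH,Hultberg} are uniform over reward thresholds, for one policy. The classical law of the iterated logarithm (LIL) over VC classes \cite{AT} is asymptotic, assumes iid data, and needs a moment condition on an envelope of the whole class, which our sixth requirement rules out.

Our proofs borrow several ideas. The expected maximum of a family of likelihood ratios is a Shtarkov sum \cite{Shtarkov}, and we bound one by covering and chaining as in \cite{CBL}. Our potentials average over imagined future data, like the random playouts of \cite{RSS}. Condition (A3) and the use of Poisson samples come from smoothed online learning \cite{HRS,HHSY}, whose log-loss version is studied in \cite{BHS}. We also use stitching \cite{HRMS} and the second moment method for percolation on trees \cite{Lyons}.

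\subsection{Notation}

A process is \emph{predictable} if its value at time $t$ is $\Hc_{t-1}$-measurable. Throughout, $\widehat r_t(x,a)\in[0,1]$ is any predictable estimate of the mean reward. For a measure $p$ we write $p(f)=\int f\dd p$, and $\|p\|$ is its total mass. The letters $C$ and $c$ in estimates denote positive universal constants, unless a subscript shows a dependence.

\section{Betting on a class of policies with constant values}\label{sec:betting}

For a predictable truncation level $k_t\in[0,\infty)$, the doubly robust pseudo-outcome of \cite{WWRKM} is
\[
\phi_t^{\mathrm{DR}}(\pi):=w_t\Big(R_t-\widehat r_t(X_t,A_t)\wedge\frac{k_t}{w_t}\Big)+\EE_{a\sim\pi(\cdot\mid X_t)}\Big[\widehat r_t(X_t,a)\wedge\frac{k_t}{w_t(a)}\Big].
\]
It is at least $-k_t$ and has conditional mean $\nu_t(\pi)$. Given predictable bets $\lambda_t\ge0$, common to all policies, define
\[
M_t(\pi):=\prod_{i=1}^t\big[1+\lambda_i(\phi_i^{\mathrm{DR}}(\pi)-\nu_i(\pi))\big],\qquad
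\Lambda_t:=2\kappa K\sum_{i=1}^t\lambda_i,\qquad
\Phi_d(\Lambda):=\sum_{j=0}^d\frac{\Lambda^j}{j!}.
\]
Let $\Delta\le1$ be the supremum of the total variation distance between $\pi(\cdot\mid x)$ and $\pi'(\cdot\mid x)$ over all $x$ and all $\pi,\pi'\in\Pi$.

\begin{theorem}[Policy-uniform doubly robust betting CS]\label{thm:betting}
Assume (A1)--(A3), and that either $P_t$ does not depend on $t$ or the bets are nonrandom. Suppose that $3\Delta\lambda_t\le1$ and $\lambda_t(k_t+\nu_t(\pi))\le1$ for all $t$ and $\pi$. (Both hold if $\lambda_t\le1/(k_t+3)$.) Then for every $\Lambda>0$,
\begin{equation}\label{eq:budget}
\PP\Big(\exists t\ge1,\ \exists\pi\in\Pi:\ \Lambda_t\le\Lambda\ \text{ and }\ M_t(\pi)\ge\frac{\Phi_d(\Lambda)}{\alpha}\Big)\le\alpha .
\end{equation}
Consequently, if $\nu_t(\pi)$ does not depend on $t$, and $\tau_t:=e\,\Phi_d(\Lambda_t)\,(2+\log\Phi_d(\Lambda_t))^2/\alpha$, then
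\[
L_t^{\mathrm{DR}}(\pi):=\inf\Big\{\nu'\in[0,1]:\prod_{i=1}^t\big[1+\lambda_i(\phi_i^{\mathrm{DR}}(\pi)-\nu')\big]<\tau_t\Big\}
\]
is a policy-uniform lower $(1-\alpha)$-CS.
\end{theorem}

For a single policy, $d=\Delta=0$ and $\Phi_0\equiv1$. Letting $\Lambda\to\infty$ in \eqref{eq:budget}, with the bets placed against the true value, gives \cite[Theorem 1]{WWRKM} for its full range of bets. For a general class, computing $L_t^{\mathrm{DR}}(\pi)$ is no harder than for one policy. No cover of $\Pi$ is built, and there is no optimization over $\Pi$.

The proof, in Appendix~\ref{app:betting}, shows that $\sup_\pi M_t(\pi)$ lies below a single supermartingale. Its initial value is at most the expected number of patterns that $\Pi$ makes on a Poisson sample of mean size $\Lambda$. The class is thus charged for the sum of the bets, and neither the number of rounds nor the size of the weights enters.

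\begin{remark}[Tuning the bets to the policy]\label{rem:tuning}
Fix $k_t=k$. Run the constant bets $\lambda=2^{-j}/(k+3)$ at levels $\alpha/(j(j+1))$ for $j\ge1$, and keep the best bound for each $\pi$. Let $v:=\max_{c\in\{0,1\}}\frac1t\sum_i(\phi_i^{\mathrm{DR}}(\pi)-c)^2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, each bet gives
\[
L_t^{\mathrm{DR}}(\pi)\ge\frac1t\sum_{i=1}^t\phi_i^{\mathrm{DR}}(\pi)-\lambda v-\frac{\log\tau_t}{\lambda t}.
\]
For $d\ge1$ and bounded $v$, the best $j$ leaves a margin $O(\sqrt{d\log t/t})$. By Theorem~\ref{thm:lower}(ii), this order is optimal when only second moments are controlled.
\end{remark}

\section{Policy-uniform inference for time-varying values}\label{sec:lil}

We now let the values change over time, and remove the factor $\log t$ whenever the weights allow it. The idea is to cut each weight into layers. A layer of height $W$ pays about $d\log W$ for uniformity, and this charge multiplies only the variance carried by that layer.

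For $W\in[0,\infty]$, define the clipped score and its empirical variance by
\begin{align*}
\phi_t^{W}(\pi)&:=(w_t\wedge W)\big(R_t-\widehat r_t(X_t,A_t)\big)+\EE_{a\sim h_t(\cdot\mid X_t)}\big[(w_t(a)\wedge W)\,\widehat r_t(X_t,a)\big],\\
s_t^2(\pi;W)&:=\min_{c\in[0,1]}\frac1t\sum_{i=1}^t\big(\phi_i^W(\pi)-c\big)^2 .
\end{align*}
Then $\widehat\nu_t(\pi):=\frac1t\sum_{i\le t}\phi_i^\infty(\pi)$ is the ordinary doubly robust estimator \cite{Dudik}, with no truncation. Put $\widehat\sigma_t(\pi):=s_t(\pi;\infty)$. We measure the overlap of $\pi$ by the observable averages
\[
\avg{\psi(w)}:=\frac1t\sum_{i=1}^t\Big\{\psi(w_i)+\EE_{a\sim h_i(\cdot\mid X_i)}\,\psi(w_i(a))\Big\}.
\]
Take $d\ge1$. Let $\varpi_j:=1/\log_2(j+1)-1/\log_2(j+2)$, so that $\sum_{j\ge1}\varpi_j=1$, and set
\[
\ell_t:=\log\frac{2}{\alpha\,\varpi_{\lfloor\log_2t\rfloor+1}}=(1+o(1))\log\log t .
\]
For a chain of integers $1\le W_0<\dots<W_J$ with $J\ge0$, let
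\[
B_m:=W_m+2K,\quad
\Lc_m:=\ell_t+65\,d\log\Big(4\kappa B_m\Big(1+\frac{\ell_t}d\Big)\Big),\quad
T_m:=\avg{(w\wedge W_m)^2\,\ind\{w>W_{m-1}\}}.
\]
The boundary $\Bd_t(\pi)$ is the infimum over all chains of
\begin{equation}\label{eq:boundary}
\begin{aligned}
&s_t(\pi;W_0)\sqrt{\frac{2\Lc_0}{t}}+\frac{34B_0^3\Lc_0}{t}
+\sum_{m=1}^J4\sqrt{\frac{T_m\Lc_m}{t}}\\
&\qquad+\sum_{m=0}^J\frac{2}{B_m}\sqrt{\frac{\Lc_m}{t}}+\sum_{m=1}^J\frac{8B_m\Lc_m}{t}+\avg{(w-W_J)_+}.
\end{aligned}
\end{equation}

\begin{theorem}[Policy-uniform empirical Bernstein CS]\label{thm:lil}
Under (A1)--(A3),
\[
\PP\big(\forall t\ge1,\ \forall\pi\in\Pi:\ \widetilde\nu_t(\pi)\ge\widehat\nu_t(\pi)-\Bd_t(\pi)\big)\ge1-\alpha .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lil}. Any chain gives a valid bound, even one chosen after seeing the data, and those used below have $O(\log\log t)$ terms. Mirroring sends $\phi_t^\infty$ to $1-\phi_t^\infty$, so the upper CS has the same center $\widehat\nu_t(\pi)$. The next two corollaries hold for the mirrored boundary too.

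\begin{corollary}[Uniformity is free under a $w^2\log w$ moment]\label{cor:free}
Let $\pi_1,\pi_2,\dots\in\Pi$ be any sequence of policies, possibly chosen from the data. On every sample path where the weights of $\pi_t$ satisfy
\begin{equation}\label{eq:ui}
\lim_{W\to\infty}\limsup_{t\to\infty}\avg{w^2\log(e+w)\,\ind\{w>W\}}=0,
\end{equation}
we have
\[
\Bd_t(\pi_t)\le\big(\widehat\sigma_t(\pi_t)+o(1)\big)\sqrt{\frac{2\log\log t}{t}} .
\]
Suppose that the data are iid with mean reward function $r$, and that a fixed policy $\pi$ has $\EE[w_1^2\log(e+w_1)]<\infty$. Then \eqref{eq:ui} holds almost surely for $\pi_t\equiv\pi$. If also $\frac1t\sum_{i\le t}\EE[(\widehat r_i-r)^2(X_i,A_i)\mid\Hc_{i-1}]\to0$ almost surely, then $\widehat\sigma_t^2(\pi)$ converges almost surely to the semiparametric efficient variance
\[
\sigma^2(\pi):=\operatorname{Var}\big(w_1(R_1-r(X_1,A_1))+\EE_{a\sim\pi(\cdot\mid X_1)}r(X_1,a)\big).
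\]
\end{corollary}

For iid data and $\widehat r_t=r$, the Hartman--Wintner LIL shows that no CS centered at $\widehat\nu_t$ has a smaller leading constant, even for one policy. Under adaptive logging, \eqref{eq:ui} holds for example when the weights of the reported policies stay below some unknown constant. Weaker moments give the following rates. Put
\[
\varphi_\beta(t):=(\log t)^{1-\beta}\quad\text{for }0\le\beta<1,\qquad\varphi_1(t):=\log\log t .
\]

\begin{corollary}[Rates under weaker moments]\label{cor:rates}
Let $\beta\in[0,1]$ and $Q_t(\pi):=\avg{w^2\log^\beta(e+w)}$. There is a nonrandom $t_0=t_0(\beta,d,K,\kappa,\alpha)$ such that, on every sample path,
\[
\Bd_t(\pi)\wedge1\le C_\beta\sqrt{\frac{d\,Q_t(\pi)\,\varphi_\beta(t)}{t}}\qquad\text{for all }t\ge t_0\text{ and }\pi\in\Pi .
\]
\end{corollary}

The procedure does not need to know $\beta$. Both corollaries are proved in Appendix~\ref{app:cor}.

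\paragraph{Comparison with prior work.}
Table~\ref{tab} summarizes the differences from the four closest results.
\begin{itemize}
\item \textbf{WWRKM} \cite{WWRKM}. Their Theorem 2 and Proposition 3 cover one policy. The widths involve the variance of a truncated score, and the stated LIL boundary has the constant $4.26$ where ours has $2$. Retuning their stitching would bring that constant arbitrarily close to $2$, so the main gain is uniformity over $\Pi$. Our lower-order terms are larger than theirs.
\item \textbf{M} \cite{Molitor}. This applies the LIL boundary of \cite{WWRKM} at level $\alpha/|\Pi|$, for a finite class with constant values.
\item \textbf{JRYW} \cite{JRYW}. This self-normalized bound is uniform over deterministic policies of finite Natarajan dimension and depends on each policy's own overlap. It is for a fixed sample size, iid contexts and finitely many actions. It carries logarithmic factors in the sample size.
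\item \textbf{GBVGKZ} \cite{Girard}. These variance-adaptive bounds for clipped weights are made time-uniform by a union bound over $t$. They assume sup-norm entropy bounds on $\log\pi$, which excludes deterministic policies.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Off-policy confidence bounds for adaptively logged data.}\label{tab}
\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
& WWRKM & M & JRYW & GBVGKZ & Thm.~\ref{thm:lil}\\\hline
Uncountable classes & & & \checkmark & \checkmark & \checkmark\\
Deterministic and stochastic policies & \checkmark & \checkmark & & & \checkmark\\
Time-varying values & \checkmark & & & & \checkmark\\
Time-uniform at the LIL rate & \checkmark & \checkmark & & & \checkmark\\\hline
\end{tabular}
\end{table}

\section{Lower bounds for policy-uniform inference}\label{sec:lower}

For one policy and iid data, a finite second moment already gives the LIL rate \cite[Proposition 3]{WWRKM}. We now show that the extra logarithm in Corollary~\ref{cor:free} is forced by uniformity.

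A \emph{design} is a distribution of iid contexts together with a fixed logging policy. Intervals $[L_t(\pi),U_t(\pi)]$, jointly measurable in $\pi$ and the first $t$ observations, are \emph{valid} for a design if they cover all values at all times with probability at least $1-\alpha$, under every Bernoulli reward model. They may be built with full knowledge of the design.

\begin{theorem}[The moment condition is sharp]\label{thm:lower}
Let $d\ge1$ and $\alpha\le1/4$. There is a class $\Pi$ of deterministic two-action policies satisfying (A1) with the following properties.
\begin{enumerate}
\item[(i)] Let $\omega\ge1$ be measurable and locally bounded, with $\omega(w)=o(\log w)$. There is a design with $\sup_{\pi}\EE[w_1^2\,\omega(w_1)]<\infty$ such that, for any valid intervals, some reward model and some $\pi\in\Pi$ satisfy
\[
\PP\Big(\limsup_{t\to\infty}\frac{U_t(\pi)-L_t(\pi)}{\sqrt{\log\log t/t}}=\infty\Big)\ge1-\alpha .
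\]
\item[(ii)] Let $\beta\in[0,1]$ and $Q\ge14$. For every sufficiently large $t$ there is a design with $\sup_\pi\EE[w_1^2\log^\beta(e+w_1)]\le Q$ such that, for any valid intervals, some reward model and some $\pi\in\Pi$ satisfy
\[
\PP\Big(U_t(\pi)-L_t(\pi)\ge c\sqrt{d\,Q\,\varphi_\beta(t)/t}\Big)\ge\frac12 .
\]
\end{enumerate}
\end{theorem}

In the setting of (ii), $\EE Q_t(\pi)\le2Q$. By Markov's inequality, Corollary~\ref{cor:rates} therefore matches (ii) in $d$, $Q$ and $t$, for large $t$. The proof is in Appendix~\ref{app:lower}. Policies there are branches of a tree whose deeper nodes are explored more rarely. The tree branches so quickly that, among any sizable set of policies, one has misleading data at many levels at once.

\section{Summary \& extensions}

The betting martingales of \cite{WWRKM} remain valid over a policy class after an explicit change of threshold. A layered boundary attains the single-policy LIL width simultaneously over the class, and $w^2\log w$ is the weakest moment under which the LIL rate can be guaranteed.

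\paragraph{Selecting and eliminating policies.}
Suppose the two-sided intervals cover. If $\widehat\pi_t$ maximizes $L_t$, then $\widetilde\nu_t(\pi)-\widetilde\nu_t(\widehat\pi_t)\le U_t(\pi)-L_t(\pi)$ for all $\pi$ and $t$. Our width bounds are thus anytime regret bounds for the pessimistic rule of \cite{JRYW}. Likewise, the set $\{\pi:U_t(\pi)\ge\sup_{\pi'}L_t(\pi')\}$ always contains the optimal policies, which extends the elimination procedure of \cite{Molitor} to infinite classes.

\paragraph{Limitations.}
We have not optimized the constants in \eqref{eq:boundary}, and we expect Theorem~\ref{thm:betting} to be tighter at moderate sample sizes. It remains open whether one can adapt to an unknown $\kappa$, and what should replace (A2) for continuous actions when the envelope has infinite mass.

\begin{thebibliography}{99}\small
\bibitem{AT} K.~Alexander and M.~Talagrand. The law of the iterated logarithm for empirical processes on Vapnik--\v Cervonenkis classes. \emph{J. Multivariate Anal.}, 1989.
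\bibitem{BHS} A.~Bhatt, N.~Haghtalab and A.~Shetty. Smoothed analysis of sequential probability assignment. \emph{NeurIPS}, 2023.
\bibitem{Bibaut} A.~Bibaut, A.~Chambaz, M.~Dimakopoulou, N.~Kallus and M.~van der Laan. Risk minimization from adaptively collected data: guarantees for supervised and policy learning. arXiv:2106.01723.
\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. Worst-case bounds for the logarithmic loss of predictors. \emph{Machine Learning}, 2001.
\bibitem{Chugg} B.~Chugg, H.~Wang and A.~Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. \emph{JMLR}, 2023.
\bibitem{Dudik} M.~Dud\'ik, J.~Langford and L.~Li. Doubly robust policy evaluation and learning. \emph{ICML}, 2011.
\bibitem{Girard} S.~Girard, A.~Bibaut, J.-J.~Vie, A.~Gretton, N.~Kallus and H.~Zenati. Fast best-in-class regret for contextual bandits. arXiv:2510.15483.
\bibitem{HHSY} N.~Haghtalab, Y.~Han, A.~Shetty and K.~Yang. Oracle-efficient online learning for smoothed adversaries. \emph{NeurIPS}, 2022.
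\bibitem{HRS} N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem{Haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem{HRMS} S.~Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 2021.
\bibitem{Hultberg} B.~Hultberg, D.~Zachariah and A.~H.~Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149.
\bibitem{JRYW} Y.~Jin, Z.~Ren, Z.~Yang and Z.~Wang. Policy learning ``without'' overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.
\bibitem{KMR} N.~Karampatziakis, P.~Mineiro and A.~Ramdas. Off-policy confidence sequences. \emph{ICML}, 2021.
\bibitem{Lyons} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.}, 1992.
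\bibitem{MH} P.~Mineiro and S.~Howard. Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248.
\bibitem{Molitor} D.~Molitor. Anytime-valid optimal policy identification. arXiv:2606.17515.
\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and randomize: from value to algorithms. \emph{NeurIPS}, 2012.
\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{Ryu} J.~Ryu, J.~Kwon, B.~Koppe and K.-S.~Jun. Improved offline contextual bandits with second-order bounds: betting and freezing. \emph{COLT}, 2025.
\bibitem{Sakhi} O.~Sakhi, I.~Aouali, P.~Alquier and N.~Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. \emph{NeurIPS}, 2024.
\bibitem{Shtarkov} Y.~Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 1987.
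\bibitem{Thomas} P.~Thomas, G.~Theocharous and M.~Ghavamzadeh. High-confidence off-policy evaluation. \emph{AAAI}, 2015.
\bibitem{WWRKM} I.~Waudby-Smith, L.~Wu, A.~Ramdas, N.~Karampatziakis and P.~Mineiro. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.
\bibitem{Zhan} R.~Zhan, Z.~Ren, S.~Athey and Z.~Zhou. Policy learning with adaptively collected data. \emph{Management Science}, 2024.
\end{thebibliography}

\appendix
\section{Proofs of the main results}\label{app}

We use three published results.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale with nonrandom initial value $\Psi_0$ ever reaches $x$ with probability at most $\Psi_0/x$.
\item \emph{The Sauer--Shelah lemma.} A class of VC dimension at most $d$ makes at most $\sum_{j\le d}\binom Nj$ patterns on $N$ points. For $N\ge d\ge1$ this is at most $(eN/d)^d$.
\item \emph{Haussler's bound} \cite{Haussler}. For $d\ge1$ and $\epsilon\in(0,1]$, a subset of $\{0,1\}^N$ of VC dimension at most $d$ contains a net of Hamming radius $\epsilon N$ with at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$ elements.
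\end{itemize}
By (A2) and dominated convergence, all our scores and their conditional means are continuous under pointwise limits of policies. By (A1), it therefore suffices to prove the probability bounds for countable $\Pi$.

\subsection{Ville's inequality for a VC class}

Let $\Gc$ be a countable class of measurable functions $\Zc\to\{0,1\}$ of VC dimension at most $d$. Let $p_t$ and $q_t$ be $\Hc_t$-measurable random finite measures on $\Zc$ that have the same conditional mean measure $m_t$ given $\Hc_{t-1}$. Put
\[
F_t(g):=1+p_t(g)-q_t(g),\qquad M_t(g):=\prod_{i\le t}F_i(g).
\]

\begin{lemma}\label{lem:ville}
Suppose that $\sum_tm_t\le\Gamma$ almost surely, for a nonrandom finite measure $\Gamma$. Then $\PP(\sup_{t,g}M_t(g)\ge x)\le H/x$ for all $x>0$ in each of the following cases.
\begin{enumerate}
\item[(i)] $F_t(g)\ge0$ and $m_t(\{g\ne g'\})\le2/3$ for all $t,g,g'$, and $H=\Phi_d(2\|\Gamma\|)$.
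\item[(ii)] $d\ge1$, $\|p_t\|+\|q_t\|\le b/2$ for a constant $b\in(0,1/2]$, and $H=\big[327\,(1+16b\|\Gamma\|/d)\big]^{2d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By monotone limits in $\Gc$ and $x$, we may take $\Gc$ finite. The measure $\Gamma_t:=\Gamma-\sum_{i\le t}m_i$ is nonnegative and predictable. In each case we construct a supermartingale $\Psi_t\ge\max_gM_t(g)$ with $\Psi_0\le H$, and apply Ville's inequality. Below, $\EE'$ averages over auxiliary randomness with the data held fixed.

\paragraph{Step 1: The potential for (i).}
A finite set $\xi\subset\Zc$ partitions $\Gc$ into \emph{cells} of functions that agree on $\xi$. Let $\xi$ be a Poisson process with intensity $2\Gamma_t$, and define
\[
\Psi_t:=\EE'\sum_{\text{cells }\mathcal C\text{ of }\xi}\ \max_{g\in\mathcal C}M_t(g).
\]
Then $\Psi_t\ge\max_gM_t(g)$. The initial value is the expected number of cells. A Poisson variable $N$ with mean $\Lambda$ has $\EE\binom Nj=\Lambda^j/j!$, so the Sauer--Shelah lemma gives $\Psi_0\le\Phi_d(2\|\Gamma\|)$.

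\paragraph{Step 2: It is a supermartingale.}
Condition on $\Hc_{t-1}$ and write $M=M_{t-1}$. A Poisson process with intensity $2\Gamma_{t-1}$ is the union of independent processes $\xi$ and $\xi'$ with intensities $2\Gamma_t$ and $2m_t$. Fix a cell $\mathcal C$ of $\xi$, and list its members as $g_0,g_1,\dots$ in nonincreasing order of $M$. For $j\ge1$, define the disjoint sets
\[
E_j:=\{z:\ g_j(z)\ne g_0(z),\ \text{and } g_i(z)=g_0(z)\text{ for all }i<j\}.
\]
The random measure $\varrho:=(1-g_0)p_t+g_0q_t$ has conditional mean $m_t$, and it satisfies $F_t(g_j)-F_t(g_0)\le\varrho(\{g_j\ne g_0\})$. Also $\{g_j\ne g_0\}\subset\bigcup_{1\le i\le j}E_i$, and $M(g_j)\le M(g_i)$ for $i\le j$. Since $F_t(g_0)\ge0$,
\[
M(g_j)F_t(g_j)\le M(g_0)F_t(g_0)+\sum_{i\ge1}M(g_i)\,\varrho(E_i).
\]
The right side does not depend on $j$. Hence
\begin{equation}\label{eq:onestep}
\EE\Big[\max_{g\in\mathcal C}M_t(g)\Bigm|\Hc_{t-1}\Big]\le M(g_0)+\sum_{i\ge1}M(g_i)\,m_t(E_i).
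\end{equation}
Now let $\xi'$ split $\mathcal C$ into subcells. If $\xi'$ meets $E_i$, then $g_i$ is separated from every earlier member of the list, so it is the first member of its subcell. This has probability $1-e^{-2m_t(E_i)}\ge m_t(E_i)$, because $1-e^{-2y}\ge y$ on $[0,2/3]$. The expected sum of the maxima of $M$ over the subcells is thus at least the right side of \eqref{eq:onestep}. Summing over $\mathcal C$ and averaging over $\xi$ gives $\EE[\Psi_t\mid\Hc_{t-1}]\le\Psi_{t-1}$. This proves (i).

\paragraph{Step 3: The potential for (ii).}
Let $\xi$ be Poisson with intensity $4\Gamma_t/b$, and give its points independent uniform signs $\varepsilon_z$. Define
\[
\Psi_t:=\EE'\max_g\Big[M_t(g)\prod_{z\in\xi}(1+b\varepsilon_zg(z))\Big].
\]
Jensen's inequality gives $\Psi_t\ge\max_gM_t(g)$. Condition on $\Hc_{t-1}$, and assume $m_t\ne0$, since otherwise nothing changes at time $t$. For fixed nonnegative weights $M(g)$, let
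\[
I(n):=\EE'\max_g\Big[M(g)\prod_{i\le n}(1+b\varepsilon_ig(Z_i))\Big],\qquad Z_i\ \text{iid with law }m_t/\|m_t\| .
\]
By Jensen's inequality, $I(n)$ is nondecreasing. We can write $F_t$ as the convex combination
\[
F_t(g)=\Big(1-\frac{\|p_t\|+\|q_t\|}b\Big)+\frac1b\int(1+bg)\dd p_t+\frac1b\int(1-bg)\dd q_t .
\]
With $y:=2\|m_t\|/b\le1/2$, it follows that
\[
\EE\big[\max_gM(g)F_t(g)\mid\Hc_{t-1}\big]\le(1-y)I(0)+yI(1).
\]
A Poisson process with intensity $4m_t/b$ is nonempty with probability $1-e^{-2y}\ge y$. So the right side is at most $\EE'I(N')$, where $N'$ is the size of that process. Apply this with $M(g)=M_{t-1}(g)\prod_{z\in\xi}(1+b\varepsilon_zg(z))$ and average over $\xi$ and its signs. By superposition, $\EE[\Psi_t\mid\Hc_{t-1}]\le\Psi_{t-1}$.

\paragraph{Step 4: Its initial value.}
Condition on the $N$ points of $\xi$, view $\Gc$ as a subset of $\{0,1\}^N$, and fix $\epsilon\in(0,1]$. For $k\ge0$ let $\Gc_k$ be a net of radius $4^{-k}\epsilon N$ with $|\Gc_k|\le(30\cdot4^k/\epsilon)^d$. For some large $k^*$ we have $\Gc_{k^*}=\Gc$. Given $g$, set $g^{(k^*)}=g$, and let $g^{(k-1)}$ be a fixed nearest neighbor of $g^{(k)}$ in $\Gc_{k-1}$.

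Fix $f\in\Gc_0$, and let $\EE_f$ be expectation when the signs have density $\prod_j(1+b\varepsilon_jf_j)$. Under $\EE_f$, the variables $\eta_j:=\varepsilon_j/(1+b\varepsilon_jf_j)$ are independent, have mean zero, and lie in intervals of length at most $2/(1-b^2)\le8/3$. Hoeffding's lemma gives $\EE_fe^{s\eta_j}\le e^{s^2}$. Moreover,
\[
\EE'\max_{g:\,g^{(0)}=f}\prod_j(1+b\varepsilon_jg_j)=\EE_f\max_{g:\,g^{(0)}=f}\prod_j\big(1+b(g_j-f_j)\eta_j\big)\le\EE_f\exp\sum_{k=1}^{k^*}D_k,
\]
where $D_k:=\max_gb\sum_j(g^{(k)}_j-g^{(k-1)}_j)\eta_j$. This is a maximum of at most $|\Gc_k|$ sums, each with at most $4^{1-k}\epsilon N$ nonzero terms. Hence $\EE_fe^{2^kD_k}\le|\Gc_k|e^{4b^2\epsilon N}$. H\"older's inequality with exponents $2^k$ gives
\[
\log\EE_f\exp\sum_kD_k\le\sum_{k\ge1}2^{-k}\Big[d\log\frac{30\cdot4^k}{\epsilon}+4b^2\epsilon N\Big]=d\log\frac{480}\epsilon+4b^2\epsilon N .
\]
Summing over $f\in\Gc_0$ bounds the conditional expectation of the maximum by $(120/\epsilon)^{2d}e^{4b^2\epsilon N}$. Finally, $N$ is Poisson with mean $4\|\Gamma\|/b$, and $e^s-1\le2s$ on $[0,1]$. Thus $\Psi_0\le(120/\epsilon)^{2d}e^{32b\epsilon\|\Gamma\|}$. Take $\epsilon=(1+16b\|\Gamma\|/d)^{-1}$ and use $120e<327$.
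\end{proof}

\subsection{Proof of Theorem~\ref{thm:betting}}\label{app:betting}

\paragraph{Step 1: Making the scores linear.}
Truncation and clipping are nonlinear in $\pi$, but they are linear in the indicator of its subgraph. Let
\[
\Zc:=\{(x,a,u):0\le u<\bar\pi(a\mid x)\},\qquad g_\pi:=\ind\{u<\pi(a\mid x)\},\qquad\gamma_t:=K^{-1}P_t(\mathrm dx)\dd a\dd u .
\]
The class $\{g_\pi\}$ has VC dimension at most $d$, and $\|\gamma_t\|\le1$. Take predictable functions $\rho_t:\Zc\to[0,1]$ and $\chi_t:\Zc\to\{0,1\}$, with $\chi_t=0$ wherever $h_t=0$. Define random measures on $\Zc$ by
\begin{align*}
\sigma_t^+(f)&:=\frac{1}{h_t(A_t\mid X_t)}\int[f\chi_t(R_t-\rho_t)_+](X_t,A_t,u)\dd u+\iint[f\chi_t\rho_t](X_t,a,u)\dd u\dd a,\\
\sigma_t^-(f)&:=\frac{1}{h_t(A_t\mid X_t)}\int[f\chi_t(\rho_t-R_t)_+](X_t,A_t,u)\dd u,
\end{align*}
and let $\sigma_t:=\sigma_t^+-\sigma_t^-$. A bar over a measure denotes its conditional mean given $\Hc_{t-1}$.

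Averaging over $A_t$ cancels the factor $1/h_t$. Since $(R-\rho)_++\rho\le1$ and $(\rho-R)_+\le1$, we get
\begin{equation}\label{eq:dom}
\bar\sigma_t^\pm\le\PP(X_t\in\mathrm dx\mid\Hc_{t-1})\dd a\dd u\le\kappa K\gamma_t .
\end{equation}
With respect to the middle measure, $\bar\sigma_t$ has density $\chi_tr_t\ge0$, where $r_t(x,a)$ is the conditional mean reward.

\paragraph{Step 2: Applying Lemma~\ref{lem:ville}(i).}
Choose $\chi_t=\ind\{h_t>0\}$ and $\rho_t=\widehat r_t\,\ind\{u\,\widehat r_t<k_th_t\}$. Then $\int_0^{\pi}\rho_t\dd u=(\pi\widehat r_t)\wedge(k_th_t)$, and therefore
\[
\sigma_t(g_\pi)=\phi_t^{\mathrm{DR}}(\pi),\qquad\bar\sigma_t(g_\pi)=\nu_t(\pi).
\]
Replace $\lambda_t$ by the predictable bet $\lambda_t\ind\{\Lambda_t\le\Lambda\}$, which leaves $M_t$ unchanged while $\Lambda_t\le\Lambda$. Put $p_t:=\lambda_t\sigma_t^+$ and $q_t:=\lambda_t(\sigma_t^-+\bar\sigma_t)$. Both have conditional mean $m_t=\lambda_t\bar\sigma_t^+$, and
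\[
F_t(g_\pi)=1+\lambda_t(\phi_t^{\mathrm{DR}}(\pi)-\nu_t(\pi))\ge1-\lambda_t(k_t+\nu_t(\pi))\ge0 .
\]
The first inequality in \eqref{eq:dom} gives $m_t(\{g_\pi\ne g_{\pi'}\})\le2\Delta\lambda_t\le2/3$. The second gives $\sum_tm_t\le\Gamma$, where $\Gamma=(\Lambda/2)\gamma_1$ if $P_t$ is constant, and $\Gamma=\kappa K\sum_t\lambda_t\gamma_t$ if the bets are nonrandom. In both cases $\Gamma$ is nonrandom and $2\|\Gamma\|\le\Lambda$. This proves \eqref{eq:budget}.

\paragraph{Step 3: Removing the budget and inverting.}
If $d=0$, let $\Lambda\to\infty$. Otherwise, for each $j\ge1$, apply \eqref{eq:budget} at level $\alpha/(j(j+1))$ with the budget that solves $\Phi_d(\Lambda)=e^j$. At time $t$, the index $j=\lfloor\log\Phi_d(\Lambda_t)\rfloor+1$ has budget at least $\Lambda_t$ and threshold $e^jj(j+1)/\alpha\le\tau_t$. So with probability at least $1-\alpha$, we have $M_t(\pi)<\tau_t$ for all $t$ and $\pi$. On this event, each true value belongs to the set whose infimum is $L_t^{\mathrm{DR}}(\pi)$.\qed

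\subsection{Proof of Theorem~\ref{thm:lil}}\label{app:lil}

We first treat one bounded layer. Let $\Gc$ be as in Lemma~\ref{lem:ville}, and let $d,B,\kappa\ge1$. Let $\sigma_t=\sigma_t^+-\sigma_t^-$ be adapted signed measures with
\[
\|\sigma_t^+\|+\|\sigma_t^-\|\le B,\qquad\bar\sigma_t^++\bar\sigma_t^-\le\kappa B\gamma_t,
\]
where the $\gamma_t$ are nonrandom and $\|\gamma_t\|\le1$. Suppressing $g$, write
\[
Y_i:=\sigma_i(g),\quad\mu_i:=\bar\sigma_i(g),\quad S_t:=\sum_{i\le t}(Y_i-\mu_i),\quad V_t:=\sum_{i\le t}(Y_i-\mu_i)^2 .
\]

\begin{proposition}\label{prop:layer}
Fix $n\ge1$ and $\ell>0$, and let $\Lc:=\ell+31d\log(10\kappa B(1+\ell/d))$. With probability at least $1-e^{-\ell}$, for all $t\le n$ and $g\in\Gc$,
\begin{equation}\label{eq:selfnorm}
S_t\le\sqrt{2\Lc\,(V_t\vee n/B^2)}+8B\Lc .
\end{equation}
With probability at least $1-2e^{-\ell}$, \eqref{eq:selfnorm} holds and also, for all $t\le n$, $g\in\Gc$ and $c\in[0,1]$,
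\begin{equation}\label{eq:centered}
S_t\le\sqrt{2\Lc\sum_{i\le t}(Y_i-c)^2}+\frac{\sqrt{2n\Lc}}B+34B^3\Lc .
\end{equation}
\end{proposition}

\begin{proof}
Put $\zeta:=1+\ell/d$, $D:=10\kappa B\zeta$ and $\Lc':=\ell+15d\log D$. Always $V_t\le4nB^2$. Consider the grid $v_j:=(n/B^2)(1+1/\zeta)^j$, $j\ge0$, stopped at the first value that is at least $4nB^2$. It has at most $2+2\zeta\log(4B^4)\le D$ points. For a grid point $v$, set
\[
\lambda:=\big(8B+\sqrt{v/(2\Lc')}\big)^{-1},\qquad p_t:=\lambda(\sigma_t^++\bar\sigma_t^-),\qquad q_t:=\lambda(\sigma_t^-+\bar\sigma_t^+)
\]
for $t\le n$, and $p_t=q_t=0$ afterwards. Then $F_t=1+\lambda(Y_t-\mu_t)$ for $t\le n$. Lemma~\ref{lem:ville}(ii) applies with $b=4\lambda B$ and $\|\Gamma\|\le n\lambda\kappa B$.

Since $D\ge10$, we have $\Lc'/d\le D/10+15\log D\le4D$. Also $n\lambda^2\le2\Lc'B^2$. Therefore
\[
327\,(1+16b\|\Gamma\|/d)\le327\,(1+128\kappa B^4\Lc'/d)\le327\cdot513\,\kappa B^4D\le D^7 .
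\]
So $H\le D^{14d}$. Outside an event of probability $D\cdot D^{14d}e^{-\Lc'}\le e^{-\ell}$, we have $\log M_t(g)\le\Lc'$ for all grid points, all $t\le n$ and all $g$.

Now use $\log(1+x)\ge x-x^2/(2(1-\theta))$, valid for $x\ge-\theta$ and $\theta\in[0,1)$, with $\theta=8B\lambda$. Whenever $V_t\le v$, it gives
\[
S_t\le\frac{\lambda v}{2(1-8B\lambda)}+\frac{\Lc'}\lambda=\sqrt{2v\Lc'}+8B\Lc' .
\]
The smallest such grid point is at most $(1+1/\zeta)(V_t\vee n/B^2)$. Since $(1+1/\zeta)\Lc'\le\ell+d+30d\log D\le\Lc$, this proves \eqref{eq:selfnorm}.

It remains to remove the unknown means from $V_t$. Expanding the square gives
\begin{equation}\label{eq:expand}
V_t\le\sum_{i\le t}(Y_i-c)^2+2cS_t+2S_t',\qquad S_t':=-\sum_{i\le t}(Y_i-\mu_i)\mu_i .
\end{equation}
The process $S_t'$ has the same form as $S_t$. It arises from the measures $-\sigma_t\otimes\bar\sigma_t$ on $\Zc^2$ and the functions $g(z)g(z')$. On $5d$ pairs these functions make at most $(10e)^d<2^{5d}$ patterns, so their VC dimension is at most $5d$. We may thus apply \eqref{eq:selfnorm} with $(5d,B^2,\kappa^2,\gamma_t\otimes\gamma_t)$ in place of $(d,B,\kappa,\gamma_t)$. The new value of $\Lc$ is at most $10\Lc$. Bounding both variance terms by their maxima, with probability at least $1-2e^{-\ell}$ we have \eqref{eq:selfnorm} and
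\[
S_t'\le9B^2\sqrt{n\Lc}+80B^2\Lc,\qquad S_t\le3B^2\sqrt{n\Lc}+8B^2\Lc .
\]
Insert these in \eqref{eq:expand} and use $24B^2\sqrt{n\Lc}\le n/B^2+144B^6\Lc$. This yields
\[
V_t\vee n/B^2\le\sum_{i\le t}(Y_i-c)^2+n/B^2+320B^6\Lc .
\]
Substituting in \eqref{eq:selfnorm} proves \eqref{eq:centered}, since $\sqrt{640}+8<34$.
\end{proof}

We now prove the theorem in three steps.

\paragraph{Step 1: A union bound over layers and epochs.}
For integers $0\le W'<W$, use the measures of Appendix~\ref{app:betting} with $\rho_t=\widehat r_t$ and $\chi_t=\ind\{W'h_t\le u<Wh_t\}$. Then
\[
Y_t=\phi_t^W(\pi)-\phi_t^{W'}(\pi),\qquad\mu_t=\EE[(w_t\wedge W-w_t\wedge W')R_t\mid\Hc_{t-1}]\in[0,1].
\]
We have $\|\sigma_t^+\|+\|\sigma_t^-\|\le W+K$. Together with \eqref{eq:dom}, this verifies the hypotheses of Proposition~\ref{prop:layer} for $B=W+2K\ge3$.

Apply the proposition to every pair $(W',W)$ and every $n=2^j$, $j\ge1$, with $e^{-\ell}=\alpha\varpi_j/(2(W+1)^3)$. The total failure probability is at most $\alpha\sum_{W\ge1}W/(W+1)^3<\alpha$. We work on the complementary event.

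At time $t$ take $j=\lfloor\log_2t\rfloor+1$, so that $t\le n\le2t$ and $\ell\le\ell_t+3\log B$. Since $1+3\log B\le1.5B$ for $B\ge3$,
\[
\Lc\le\ell_t+3\log B+31d\log\big(15\kappa B^2(1+\ell_t/d)\big)\le\ell_t+65d\log\big(4\kappa B(1+\ell_t/d)\big).
\]
So $\Lc\le\Lc_m$ for the layer whose upper end is $W_m$.

\paragraph{Step 2: The middle layers.}
Fix $t$, $\pi$ and a chain. For $m\ge1$, consider the layer $(W_{m-1},W_m)$, and let $y_i(a):=(w_i(a)\wedge W_m)\ind\{w_i(a)>W_{m-1}\}$. Then
\[
|Y_i|\le y_i(A_i)+\EE_{a\sim h_i(\cdot\mid X_i)}\,y_i(a),
\]
and $y_i\le y_i^2$ because $W_{m-1}\ge1$. Hence $\sum_iY_i\le tT_m$ and $\sum_iY_i^2\le2tT_m$. If $S_t\ge0$, then $\sum_i\mu_i^2\le\sum_i\mu_i\le\sum_iY_i\le tT_m$, so $\sqrt{V_t}\le(1+\sqrt2)\sqrt{tT_m}$. By \eqref{eq:selfnorm},
\[
S_t\le4\sqrt{tT_m\Lc_m}+\frac{2\sqrt{t\Lc_m}}{B_m}+8B_m\Lc_m .
\]
This bound is trivial if $S_t<0$.

\paragraph{Step 3: Adding up.}
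Bound the layer $(0,W_0)$ by \eqref{eq:centered}, with the best $c$. The remainder $\phi_i^\infty-\phi_i^{W_J}$ has a nonnegative conditional mean, and its average is at most $\avg{(w-W_J)_+}$. The layers and the remainder sum to $\phi_i^\infty(\pi)$, and their conditional means sum to $\nu_i(\pi)$. Hence $\widehat\nu_t(\pi)-\widetilde\nu_t(\pi)$ is at most \eqref{eq:boundary}, for every chain.\qed

\subsection{Proofs of Corollaries~\ref{cor:free} and~\ref{cor:rates}}\label{app:cor}

\paragraph{Step 1: A doubly exponential chain.}
Fix an integer $W_0\ge2$, let $t$ be large, and take an integer $W^*\in[t^{1/3},t]$. Set $W_m:=W_{m-1}^2\wedge W^*$, stopping when $W_J=W^*$. Then $J\le C\log\log t$ and $\log W_m\le2\log W_{m-1}$. Once $t$ is large in terms of $(d,K,\kappa,\alpha)$, we also have $\Lc_m\le C(\log\log t+d\log W_m)$. It follows that
\begin{equation}\label{eq:small}
\sum_{m=0}^J\frac{\sqrt{\Lc_m}}{B_m}\le C\Big(\frac{\sqrt{\log\log t}}{W_0}+\sqrt d\Big),\qquad\sum_{m=1}^JB_m\Lc_m\le C\,W^*d\log t .
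\end{equation}
Let $\eta_t:=\avg{w^2\log(e+w)\ind\{w>W_0\}}$. For $w>W_0$, summing a geometric series gives $\sum_{m:\,W_{m-1}<w}\log W_m\le4\log w$. Hence $\sum_mT_m\log W_m\le4\eta_t$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{m=1}^J\sqrt{T_m\Lc_m}\le\Big(4\eta_t\sum_{m=1}^J\frac{\Lc_m}{\log W_m}\Big)^{1/2}\le C\sqrt{\eta_t\,d\log\log t}.
\end{equation}
Finally, for every $\beta\in[0,1]$,
\begin{equation}\label{eq:top}
\avg{(w-W^*)_+}\le\frac{C\avg{w^2\log^\beta(e+w)}}{W^*\log^\beta t}.
\end{equation}

\paragraph{Step 2: Corollary~\ref{cor:free}.}
Under \eqref{eq:ui}, $\avg{w^2\log(e+w)}$ is bounded, and so is $\widehat\sigma_t^2\le2\avg{w^2}$. Take $W^*=\lceil\sqrt t/\log t\rceil$. By \eqref{eq:small} and \eqref{eq:top}, the second, fifth and sixth terms of \eqref{eq:boundary} are $O(t^{-1/2})$. The triangle inequality gives $s_t(\pi_t;W_0)\le\widehat\sigma_t(\pi_t)+\sqrt{2\eta_t}$, and $\Lc_0/\log\log t\to1$. Using \eqref{eq:small} and \eqref{eq:cs} for the other terms,
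\[
\limsup_{t\to\infty}\Big(\Bd_t(\pi_t)\sqrt{\frac t{2\log\log t}}-\widehat\sigma_t(\pi_t)\Big)\le C\sqrt{d\,\limsup_t\eta_t}+\frac C{W_0}.
\]
The right side tends to zero as $W_0\to\infty$, which proves the first claim.

For iid data, \eqref{eq:ui} follows from the strong law. Let $\phi_i^*$ be the score $\phi_i^\infty$ computed with $r$ in place of $\widehat r_i$, and put $e_i:=\widehat r_i-r$. For every $W$,
\[
\frac1t\sum_{i\le t}(\phi_i^\infty-\phi_i^*)^2\le\frac{2W^2}t\sum_{i\le t}\Big\{e_i^2(X_i,A_i)+\EE_{a\sim h(\cdot\mid X_i)}e_i^2(X_i,a)\Big\}+2\avg{w^2\ind\{w>W\}}.
\]
The first term tends to zero, by the hypothesis and the strong law for bounded martingale differences. The limit of the second vanishes as $W\to\infty$. The $\phi_i^*$ are iid with mean in $[0,1]$ and variance $\sigma^2(\pi)$, so $\widehat\sigma_t^2(\pi)\to\sigma^2(\pi)$.

\paragraph{Step 3: Corollary~\ref{cor:rates}.}
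Write $Q=Q_t(\pi)$. Jensen's inequality gives $Q\ge1$, and we may assume $Q\le t$, since otherwise the claim is trivial. Take $W_0=2$ and
\[
W^*=\Big\lceil\sqrt{Qt/(d\log^{1+\beta}t)}\Big\rceil,
\]
which lies in $[t^{1/3},t]$ for $t\ge t_0$. By \eqref{eq:small} and \eqref{eq:top}, the last two terms of \eqref{eq:boundary} are at most $C\sqrt{dQ(\log t)^{1-\beta}/t}$. Since $s_t(\pi;2)\le3$, the first, second and fourth terms are at most $C\sqrt{d\log\log t/t}$.

For the third term, use \eqref{eq:cs} if $\beta=1$. If $\beta<1$, use $T_m\le Q/\log^\beta W_{m-1}$ to get
\[
\sum_{m=1}^J\sqrt{T_m\Lc_m}\le C\sqrt Q\Big(J\sqrt{\log\log t}+\sqrt d\sum_{m=1}^J(\log W_{m-1})^{(1-\beta)/2}\Big)\le C_\beta\sqrt{dQ(\log t)^{1-\beta}} .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: The class, the designs and a prior.}
Let $N_m:=2^{2^m}$. Take $d$ disjoint rooted trees, with roots at level $0$, in which each node at level $m-1$ has $N_m$ children. Each tree has at most $N_m^2$ nodes at level $m$. The contexts are the nonroot nodes and one extra point $x_0$.

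A policy picks one infinite branch in each tree. It plays action $1$ on those branches and action $0$ elsewhere. No two nodes of one tree are shattered, so the class has dimension $d$. The branches that are eventually leftmost give the countable subclass in (A1). Let $\mathsf U$ be the law of a policy whose branches choose children independently and uniformly.

A design is specified by numbers $v_m\ge0$ with $\sum_mv_m/N_m^2\le1$. Each node $x$ at level $m$ has context probability $v_m/(dN_m^4)$ and logging probability $h(1\mid x)=N_m^{-4}$. The remaining mass goes to $x_0$, where $h(0\mid x_0)=1$. For every policy and every $\omega\ge0$,
\begin{equation}\label{eq:moment}
\EE[w_1^2\,\omega(w_1)]\le\sup_{w\le2}w^2\omega(w)+\sum_mv_m\,\omega(N_m^4).
\end{equation}
Action $0$ has reward zero. At a node $x$ of level $m$, action $1$ has a Bernoulli reward with mean $1/2+\theta_x\delta_m$. Here $\delta_m\in[0,1/4]$, and the prior makes the $\theta_x$ independent uniform signs.

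\paragraph{Step 2: Most intervals must be wide.}
Fix $t$ and a finite block $I$ of consecutive levels, with least element $m_*\ge2$. Suppose that for $m\in I$ we have $v_m>0$ and
\begin{equation}\label{eq:delta}
\delta_m^2=\frac{dN_m^8\log N_m}{40\,t\,v_m}\le\frac1{16}.
\end{equation}
Define
\[
G:=2\sum_{m\in I}\frac{v_m\delta_m}{N_m^4}=\sum_{m\in I}\sqrt{\frac{d\,v_m\log N_m}{10\,t}} .
\]
Draw the signs, then the data, and independently $\pi\sim\mathsf U$. We claim that
\begin{equation}\label{eq:claim}
\PP\big(\text{all intervals cover at time }t,\ \text{and }U_t(\pi)-L_t(\pi)<G\big)\le C_d\,2^{-m_*}.
\end{equation}

Given the first $t$ observations, the signs are independent. For a node $x$ at level $m\in I$, the posterior log-odds $O_x$ is the number of successes minus the number of failures of action $1$ at $x$, multiplied by $\log\frac{1+2\delta_m}{1-2\delta_m}\le5\delta_m$. The expected number of such trials is $n_m=tv_m/(dN_m^8)$, and $n_m\delta_m^2=(\log N_m)/40$. Given the signs, therefore,
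\[
|\EE O_x|\le10n_m\delta_m^2=\tfrac14\log N_m,\qquad\operatorname{Var}O_x\le25n_m\delta_m^2=\tfrac58\log N_m .
\]
Call $x$ \emph{uncertain} if $|O_x|\le\frac12\log N_m$. Then each sign has posterior probability at least $1/(2\sqrt{N_m})$. By Chebyshev's inequality, $x$ fails to be uncertain with probability at most $10/\log N_m$. Call a policy uncertain if all its nodes with levels in $I$ are. The random policy fails to be uncertain with probability at most $29d\,2^{-m_*}$.

Now condition on the first $t$ observations and on the signs at levels outside $I$. Let $\nu^+(\pi)$ be the value that $\pi$ would have if all its signs in $I$ were positive, and define $\nu^-(\pi)$ likewise. These are fixed by the conditioning, and they differ by $G$. Let $\mathcal S^\pm$ be the set of uncertain policies whose interval misses $\nu^\pm(\pi)$. Every uncertain policy whose interval is shorter than $G$ lies in $\mathcal S^+\cup\mathcal S^-$.

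Let $E_\pi$ be the event that all signs of $\pi$ in $I$ are positive. With posterior probabilities, set
\[
Z:=\int_{\mathcal S^+}\frac{\ind_{E_\pi}}{\PP(E_\pi)}\,\mathsf U(\mathrm d\pi).
\]
Its posterior mean is $\mathsf U(\mathcal S^+)$, and $Z=0$ if all intervals cover. For uncertain $\pi$ and $\pi'$, the ratio $\PP(E_\pi\cap E_{\pi'})/(\PP(E_\pi)\PP(E_{\pi'}))$ is at most the product of $2\sqrt{N_m}$ over their shared nodes with levels $m\in I$.

In one tree, two independent uniform branches share their node at level $m$ with probability $\prod_{j\le m}N_j^{-1}$. So the factor contributed by that tree has mean at most
\[
1+\sum_{m\in I}\ \prod_{j\in I,\,j\le m}\frac2{\sqrt{N_j}}\le1+\frac4{\sqrt{N_{m_*}}}.
\]
The product over shared nodes is at least one for every pair of policies, and the trees are independent under $\mathsf U$. Hence $\operatorname{Var}Z\le V:=(1+4/\sqrt{N_{m_*}})^d-1$. By Chebyshev's inequality, the conditional probability that all intervals cover and $\pi\in\mathcal S^+$ is at most
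\[
\mathsf U(\mathcal S^+)\cdot\min\{1,V/\mathsf U(\mathcal S^+)^2\}\le\sqrt V\le C_d\,2^{-m_*}.
\]
The same holds for $\mathcal S^-$, and \eqref{eq:claim} follows.

\paragraph{Step 3: Part (i).}
Since $\omega(N_m^4)=o(2^m)$, we can choose integers $k_j\ge j^2$ with $k_{j+1}\ge2k_j$ such that $\omega(N_m^4)\le2^m/j^4$ for all $m>k_j$. Set
\[
I_j:=\{k_j+1,\dots,2k_j\},\qquad v_m:=\frac{j^2}{k_j2^m}\quad(m\in I_j),\qquad t_j:=N_{2k_j}^{10}.
\]
Define $\delta_m$ on $I_j$ by \eqref{eq:delta} with $t=t_j$, and let $v_m=\delta_m=0$ at all other levels. Then $v_m\le1$, so this is a design. On $I_j$ we have $\delta_m^2\le d\,k_j16^{k_j}/N_{2k_j}^2$, which is at most $1/16$ if $k_1$ is large. The sum in \eqref{eq:moment} is at most $\sum_jj^{-2}$.

At time $t_j$ the gap is $G_j=j\sqrt{d\,k_j\log2/(10t_j)}$, while $\log\log t_j\le4k_j$. Thus $G_j/\sqrt{\log\log t_j/t_j}\to\infty$. The bounds \eqref{eq:claim} are summable in $j$. By the Borel--Cantelli lemma, almost surely on the event that all intervals always cover, $U_{t_j}(\pi)-L_{t_j}(\pi)\ge G_j$ for all large $j$. That event has probability at least $1-\alpha$. By Fubini's theorem, some fixed signs and some fixed policy satisfy (i).

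\paragraph{Step 4: Part (ii).}
Let $k$ be the largest integer with $N_k\le t^{1/10}$, so that $2^k\asymp\log t$. Take $I=\{k\}$ if $\beta<1$, and $I=\{\lceil k/2\rceil,\dots,k\}$ if $\beta=1$. Set $v_m:=Q/(6|I|2^{\beta m})$ on $I$, define $\delta_m$ there by \eqref{eq:delta}, and let $v_m=\delta_m=0$ elsewhere. For large $t$ this is a design, and $\delta_m\le1/4$ because $N_m^8\le t^{4/5}$.

Since $\log(e+N_m^4)\le3\cdot2^m$, the moment in \eqref{eq:moment} is at most $7+Q/2\le Q$. The gap is
\[
G=\sqrt{\frac{d\,Q\,|I|\,2^{(1-\beta)k}\log2}{60\,t}}\ge c\sqrt{\frac{d\,Q\,\varphi_\beta(t)}t}.
\]
By \eqref{eq:claim}, the width is at least $G$ with probability at least $1-\alpha-C_d2^{-k/2}\ge1/2$ for large $t$. Fubini's theorem again gives fixed signs and a fixed policy.\qed

\end{document}
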